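# The second-order price of consistent selection for orthogonal component models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Componentwise model selection aims to select one component of a model consistently while estimating another optimally. We determine how far this is possible when the two components are orthogonal. Let the selection error probability be $e^{-L}$, where $L\to\infty$. In smooth i.i.d. models with $L=o(n^{1/2})$, refitting after any selection rule has maximal Hodges–Lehmann deficiency at least $\{1-o(1)\}(bL^2+2cL)$, provided $c>0$. The constants $b$ and $c$ are explicit, and each is attained in a normal model. If $c$ vanishes at all values of both components, selection cannot change the roots of the likelihood equation for the component of interest. For the variance in a normal linear model with $p$ candidate covariates and $m=n-p$ residual degrees of freedom, we find the asymptotically exact price for every $p$ when $L=o(m)$, and a rule that attains it. As $m\to\infty$, consistent selection and uniformly efficient restricted likelihood estimation are compatible if and only if $p=o(n)$. BIC loses efficiency in orthogonal designs already when $p\log n$ is of order $n^{1/2}$.

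**Key words and phrases:** AIC; BIC; Deficiency; Linear mixed model; Parameter orthogonality; REML

## 1. Introduction

Yang (2005) proved that a consistent model selection rule cannot estimate a regression function at the minimax rate. Lee and Choi (2026) proposed to meet both aims by assigning them to different components of a model. Their generalized AIC treats a component of interest $\psi$ by AIC and the remaining component $\varsigma$ by BIC. A leading case is their restricted-likelihood criterion RAIC, in which the fixed effects are selected by BIC and the dispersion is estimated by restricted maximum likelihood (REML).

This case is favorable because mean and dispersion parameters are orthogonal. Under orthogonality, a change of order $n^{-1/2}$ in $\varsigma$ moves the estimate of $\psi$ by only $O_p(n^{-1})$ (Cox and Reid, 1987). All submodel estimators of $\psi$ then have the same local limit law (Claeskens and Hjort, 2003). The impossibility results of Yang (2005), Leeb and Pötscher (2008), van der Pas and Grünwald (2018), and Wu and Zhou (2019) rest on a first-order bias, which is absent here. The same holds for the constrained risk bounds of Bickel (1983) and Brown and Low (1996).

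Other related work concerns particular procedures. Albers, Boon and Kallenberg (2000) obtained second-order expansions for the size and power of a test that follows a pretest. Giles and Giles (1993) reviewed pretest estimators, including those of a variance. Fan, Guo and Hao (2012) and Hong, Kuffner and Martin (2018) studied the underestimation of a variance caused by overfitting. We know of no lower bound for an orthogonal component that holds for all consistent rules.

In this paper, we show that orthogonality in general postpones the conflict by one order without removing it. Section 2 introduces two measures of the coupling between orthogonal components. Section 3 bounds the deficiency of every consistent rule in terms of them, for smooth i.i.d. models. Section 4 gives matching upper bounds in two normal models. In the first, a random component is selected and the fixed effects are estimated. In the second, the fixed effects are selected and the variance is estimated, and the number of candidates may grow. We also show how far RAIC is from the optimum and give a modification that attains it.

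## 2. Orthogonal components and their deficiency

### 2.1 Preliminaries and notation

Let $y_1,\dots,y_n$ be i.i.d. with density $f(y|\theta)$, where $\theta=(\psi,\varsigma)$, $\psi$ lies in an open subset of $\mathbb R^d$, and $\varsigma\in[0,\varsigma_1)$. In a random effects model, $y_i$ is a cluster and $f$ is its marginal density. The submodel is $\varsigma=0$. A two-sided or vector-valued $\varsigma$ is covered by restricting it to a ray.

Write $\ell=\log f$, $U=\partial_\psi\ell$, $V=\partial_\varsigma\ell$, $\mathcal I=E(UU^\top)$ and $J=E(V^2)$. A subscript $+$ denotes a sum over the sample, and $\|x\|_{\mathcal I}^2=x^\top\mathcal I^{-1}x$. We assume the following.

**(C1)** The support of $f$ does not depend on $\theta$, and $\ell$ is four times continuously differentiable in $\theta$. Each $\theta$ has a neighborhood $\mathcal N$ on which all derivatives of $\ell$ of orders one to four are bounded by some $H(y)\ge1$ with $\int H(y)^4\sup_{\theta'\in\mathcal N}f(y|\theta')\,dy<\infty$.

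**(C2)** For every $\theta$, $\mathcal I$ is positive definite, $J>0$, and $E(UV)=0$.

The deficiency of an estimator $\delta$ of $\psi$ is

$$D_n(\delta;\theta)=n\big[\,nE_\theta\{(\delta-\psi)^\top\mathcal I(\theta)(\delta-\psi)\}-d\,\big]. \tag{2.1}$$

When $D_n=o(n)$, the ratio $D_n/d$ approximates the number of observations lost relative to the information bound (Hodges and Lehmann, 1970). An efficient estimator with the usual second-order risk expansion has bounded deficiency.

Throughout, $\alpha=\alpha_n$ is an error probability and $L=\log(1/\alpha)$. The proofs are collected in the Supplementary Materials.

### 2.2 Two measures of coupling

Orthogonality says that the mixed derivative $\partial_\varsigma U$ has mean zero, but this derivative can still fluctuate. Let $W$ be its residual after regression on $U$:

$$W=\partial_\varsigma U-C\,\mathcal I^{-1}U,\qquad C=E\{(\partial_\varsigma U)U^\top\}.$$

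Define

$$b=\|E(WV)\|_{\mathcal I}^2/J^2,\qquad c=E\|W\|_{\mathcal I}^2/J. \tag{2.2}$$

We write $b(\psi)$ and $c(\psi)$ for their values at $(\psi,0)$. By the Cauchy–Schwarz inequality, $0\le b\le c$. The constant $b$ measures the bias caused by wrongly setting $\varsigma=0$, and $c$ measures the extra variance. Both are mixed analogues of the statistical curvature of Efron (1975).

## 3. A lower bound for componentwise selection

Fix $K<\infty$ and a sequence $r_n\to0$. For an estimator $\delta$, define

$$A_\psi=\Big\{\|\delta-\psi\|\le r_n,\ \Big\|\sum_{i=1}^nU(y_i;\delta,0)\Big\|\le K\Big\},\qquad \alpha_n(\psi)=P_{\psi,0}(A_\psi^c). \tag{3.1}$$

On $A_\psi$, the estimator is a consistent approximate root of the submodel likelihood equation. Maximum likelihood in the submodel corresponds to $K=0$, and $K>0$ allows bounded adjustments of the score. For an estimator refitted after selection, $\alpha_n(\psi)$ is at most the probability of rejecting the true submodel plus the probability that its fit violates (3.1). Nothing else is assumed about the selection rule, or about $\delta$ when the submodel is rejected.

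**Theorem 1.** *Assume (C1) and (C2). Let $c(\psi_0)>0$, and let $\Psi_0$ be a neighborhood of $\psi_0$.*

*(i) If $\alpha_n(\psi)\to0$ for each $\psi\in\Psi_0$, then $\sup_\theta D_n(\delta;\theta)\to\infty$.*

*(ii) If $\alpha_n(\psi)\le\alpha$ on $\Psi_0$, where $L\to\infty$ and $L=o(n^{1/2})$, then*

$$\sup_\theta D_n(\delta;\theta)\ge\{1-o(1)\}\{b(\psi_0)L^2+2c(\psi_0)L\}. \tag{3.2}$$

For example, an error probability of $n^{-1/2}$ costs at least about $b(\log n)^2/4$ when $b>0$, and about $c\log n$ when $b=0<c$. The next result describes the case that Theorem 1 leaves out.

**Corollary 1.** *Under (C1) and (C2), exactly one of the following holds.*

*(i) $W=0$ almost surely at every $\theta$. Then, for almost every sample, the likelihood equation for $\psi$ has the same roots for all values of $\varsigma$.*

*(ii) $c>0$ at some $(\psi_0,\varsigma_0)$. Then Theorem 1 applies to selection of the submodel $\varsigma=\varsigma_0$.*

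Thus, consistent selection can have bounded cost for every submodel $\varsigma=\varsigma_0$ only when the choice of $\varsigma$ has no effect on the fit of $\psi$.

## 4. Exact prices for normal models

### 4.1 Selection of a random component

Consider the linear mixed model with $n$ independent clusters, a common design, and known unit error variance:

$$y_i=X\beta+Zv_i+e_i,\qquad v_i\sim N(0,\lambda I),\quad e_i\sim N(0,I). \tag{4.1}$$

Here $v_i$ and $e_i$ are independent, $X$ has full column rank $d$, and $0\le\lambda\le\lambda_1$ for a fixed $\lambda_1>0$. We take $\psi=\beta$ and $\varsigma=\lambda$. Let $G=ZZ^\top$ and $P=X(X^\top X)^{-1}X^\top$, and let $\|\cdot\|_F$ be the Frobenius norm. If $PG=GP$, ordinary and generalized least squares coincide (Kruskal, 1968), so selection does not affect the estimate of $\beta$.

**Theorem 2.** *In (4.1), suppose that $PG\ne GP$, $L\to\infty$ and $L=o(n^{1/2})$. Then $b=0$, $c=\|PG-GP\|_F^2/\|G\|_F^2$, and*

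$$\inf_\delta\sup_{\beta,\lambda}D_n(\delta;\beta,\lambda)=\{2c+o(1)\}L.$$

*The infimum is over estimators that, when $\lambda=0$, equal ordinary least squares with probability at least $1-\alpha$ for every $\beta$.*

The constant $2c$ in (3.2) therefore cannot be improved.

### 4.2 Selection of fixed effects

We now take the components as RAIC does. Let

$$y\sim N(X\beta,\phi I_n), \tag{4.2}$$

where $X$ is any $n\times p$ matrix of rank $p\ge1$, and put $m=n-p$. Let $S$ be the residual sum of squares of the full model. A submodel $M\subset\{1,\dots,p\}$ omits $k_M=p-|M|$ columns and has residual sum of squares $S+Q_M$. Its REML estimator is

$$\hat\phi_M=(S+Q_M)/(m+k_M).$$

We use the risk $R(\delta;\beta,\phi)=E(\delta/\phi-1)^2$. The full-model estimator $S/m$ has risk $2/m$. We call $\delta$ *uniformly efficient* if $\sup_{\beta,\phi}R\le\{2+o(1)\}/m$.

Let $\kappa$ be the unique positive solution of

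$$n\log(1+\kappa)-p\log(1+n\kappa/p)=2L. \tag{4.3}$$

If $L\to\infty$ and $L=o(m)$, then

$$\kappa^2\asymp\frac{pL}{nm}+\frac{L^2}{m^2},\qquad 
\kappa^2\sim\begin{cases}4L^2/m^2,&p=o(L),\\ 4pL/(nm),&L=o(p).\end{cases} \tag{4.4}$$

**Theorem 3.** *In (4.2), let $L\to\infty$ and $L=o(m)$, with no further restriction on $p$. Suppose that a possibly randomized estimator $\delta$ satisfies one of the following:*

*(a) $P_{0,\phi}(\delta\ne\hat\phi_\emptyset)\le\alpha$ for all $\phi$;*

*(b) $R(\delta;0,\phi)\le2/(n+2)+\alpha(2/m-2/n)$ for all $\phi$.*

*Then*

$$\sup_{\beta,\phi}R(\delta;\beta,\phi)\ge2/m+\{1-o(1)\}\kappa^2.$$

Condition (a) covers REML after any rule that selects the true null model with probability at least $1-\alpha$. Condition (b) involves no selection. It asks that $\delta$ come close to $2/(n+2)$, the minimax risk when $\beta=0$ is known. Hence the price cannot be avoided by shrinkage or model averaging that retains the oracle's gain. The requirement $\alpha\to0$ matters, because Stein (1964) showed that part of this gain is available at no cost.

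### 4.3 A rule that attains the bound

Fix an orthonormal basis of the residual space of the full model, and put

$$m_1=\min\{m,\lceil(p+L)L^{1/2}\rceil\}.$$

Let $S_1$ be the sum of squares of the first $m_1$ coordinates of $y$ in this basis, and let $\tilde\phi=S_1/m_1$. Let $\kappa_*$ be the smallest number such that

$$P\{k\,|F_{k,m_1}-1|>\kappa_*(m+k)\}\le\alpha\qquad(1\le k\le p), \tag{4.5}$$

where $F_{k,m_1}$ has the $F$ distribution. The rule has two steps.

**Step (1):** Choose $\tilde M$ by any rule that depends on $y$ only through $(X^\top y,S_1)$, such as BIC or the lasso with variance estimate $\tilde\phi$.

**Step (2):** Set $\hat M=\tilde M$ if

$$|Q_{\tilde M}-k_{\tilde M}\tilde\phi|\le\kappa_*(m+k_{\tilde M})\tilde\phi. \tag{4.6}$$

Otherwise let $\hat M$ be the full model. Estimate $\phi$ by $\hat\phi_{\hat M}$, using all the data.

Step (2) is a specification check in the spirit of Hausman (1978). It examines the omitted covariates jointly.

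**Theorem 4.** *In (4.2), the following hold for every rule in Step (1).*

*(i) If $\beta$ has support $M$, then $P(\hat M\ne M)\le P(\tilde M\ne M)+\alpha$.*

*(ii) If $L\to\infty$ and $L=o(m)$, then $\sup_{\beta,\phi}R(\hat\phi_{\hat M};\beta,\phi)\le2/m+\{1+o(1)\}\kappa^2$, uniformly in $X$ and in the rule.*

Taking $\tilde M=\emptyset$ shows that the minimax excess risk under (a) is $\{1+o(1)\}\kappa^2$. Theorem 4 also shows that searching all $2^p$ subsets costs no more than this. For i.i.d. $N(\varsigma,\phi)$ observations, $b=2$, and the minimax excess risk corresponds to a deficiency of $\{2+o(1)\}L^2$. The constant $b$ in (3.2) therefore cannot be improved either.

**Corollary 2.** *In (4.2), let $m\to\infty$. A rule with $\sup_\phi P_{0,\phi}(\hat M\ne\emptyset)\to0$ and uniformly efficient $\hat\phi_{\hat M}$ exists if and only if $p/n\to0$. In that case, for $L\to\infty$ slowly enough, the rule can be chosen to recover the support with probability tending to one whenever each nonzero $|\beta_j|$ is at least $4(L+\log p)^{1/2}$ times its full-model standard error.*

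Theorems 3 and 4 also apply to a balanced one-way mixed model with $q$ clusters of size $s$ and cluster-level covariates. The cluster means follow (4.2) with $n=q$ and variance $\lambda+\phi/s$, which we estimate by REML without the constraint $\lambda\ge0$. For fixed $\phi$, the within-cluster contrasts serve only as randomization, and the proof of Theorem 3 uses only variances above an arbitrary fixed level. The threshold is then $p=o(q)$, however large the clusters are.

### 4.4 The price paid by RAIC

Lee and Choi (2026, Section 3.4) identify the fixed-effects step of RAIC asymptotically with BIC. We analyze it in that form, with $\phi$ profiled out. Let $M_a$ minimize

$$n\log(S+Q_M)+a|M|$$

over all subsets, and estimate $\phi$ by $\hat\phi_{M_a}$. BIC has $a=\log n$.

**Proposition 1.** *In (4.2), let $a\to\infty$ and $pa=o(n)$. Write $R^*=\sup_{\beta,\phi}R(\hat\phi_{M_a};\beta,\phi)$.*

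*(i) For every design, $(R^*)^{1/2}\le(2/m)^{1/2}+\{1+o(1)\}pa/n$ and $P_{0,\phi}(M_a\ne\emptyset)\ge e^{-\{1+o(1)\}a/2}$.*

*(ii) If the columns of $X$ are orthogonal, then $R^*\ge2/m+\{1-o(1)\}(pa/n)^2$.*

In summary, for orthogonal designs with $p\log n=o(n)$:

(i) RAIC is uniformly efficient if and only if $p\log n=o(n^{1/2})$. The rule of Section 4.3 with $\alpha=n^{-1/2}$ is uniformly efficient throughout this range.

(ii) For fixed $p$, the excess risk of RAIC is at least $\{1-o(1)\}p^2$ times what is needed for its error probability under the null model.

## 5. Concluding Remarks

Proposition 1 confirms the first-order optimality sought by Lee and Choi (2026) in (4.2), provided $p\log n=o(n^{1/2})$. Theorems 3 and 4 show that a different rule extends this range to $p=o(n)$, and that no rule extends it further. Theorem 1 shows that, even in fixed dimension, optimality cannot be strengthened to bounded deficiency when $c>0$.

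For nonnormal models we have proved only the lower bound. Whether (3.2) is always attained remains open, as does the exact price for unbalanced mixed models with growing $p$.

## Supplementary Materials

We use one published inequality (Laurent and Massart, 2000, Lemma 1). If $\xi=\sum_j w_j(\epsilon_j^2-1)$, with $w_j\ge0$ and independent standard normal $\epsilon_j$, then for $x>0$,

$$P(\xi\ge2\|w\|x^{1/2}+2x\max_jw_j)\le e^{-x},\qquad P(\xi\le-2\|w\|x^{1/2})\le e^{-x}. \tag{S.1}$$

### S1. Proofs of Theorem 1 and Corollary 1

We prove (ii) first. Fix $\varepsilon\in(0,1/2)$, and write $J_0,b_0,c_0$ for the values at $(\psi_0,0)$. Put $\gamma=E(WV)$. By (C1), the moments used below are continuous in $\theta$, and the differentiations under the integral sign are valid.

Choose a small closed ball $\Psi_1\subset\Psi_0$ about $\psi_0$, so that $\Psi_1\times\{0\}$ lies inside a neighborhood from (C1). We may assume that, for $\psi\in\Psi_1$ and all small $\varsigma$,

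$$J\le(1+\varepsilon)J_0,\qquad E\|W\|_{\mathcal I}^2\ge(1-\varepsilon)c_0J_0,\qquad\|\gamma\|_{\mathcal I}^2\ge(1-\varepsilon)b_0J_0^2. \tag{S.2}$$

Let $\pi$ be a density that is the square of a smooth function supported in $\Psi_1$. Set

$$t^2=2(1-2\varepsilon)L/J_0,\qquad\varsigma_n=t/n^{1/2}.$$

Let $\bar P$ and $\bar E$ refer to the joint law in which $\psi\sim\pi$ and the sample is drawn at $(\psi,\varsigma_n)$. Unless indicated otherwise, derivatives and moments are evaluated at this point, and stochastic orders refer to $\bar P$. We may assume that the maximal risk is finite.

*Step 1: an identity for the average deficiency.* We keep the remainder in the van Trees inequality (Gill and Levit, 1995). Put $h=\delta-\psi$ and $T=U_++\nabla\log\pi(\psi)$. Integration by parts in $\psi$ gives $\bar E(h^\top T)=d$. Since $E(U)=0$, we also have $\bar E\|T\|_{\mathcal I}^2=nd+O(1)$. Expanding the square yields

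$$\int D_n(\delta;\psi,\varsigma_n)\pi(\psi)\,d\psi=\bar E\|n\mathcal Ih-T\|_{\mathcal I}^2-O(1). \tag{S.3}$$

*Step 2: the submodel is still fitted.* Let $\Lambda=\ell_+(\psi,\varsigma_n)-\ell_+(\psi,0)$. Taylor expansion about $\varsigma_n$ and Chebyshev's inequality give

$$\Lambda=t^2J/2+O_p(t+t^3/n^{1/2}).$$

By (S.2), $t^2J/2\le(1-\varepsilon-2\varepsilon^2)L$. Hence $\bar P\{\Lambda>(1-\varepsilon)L\}\to0$, and a change of measure gives

$$\bar P(A_\psi^c)\le o(1)+e^{(1-\varepsilon)L}\int\alpha_n(\psi)\pi(\psi)\,d\psi\to0. \tag{S.4}$$

*Step 3: expansion on $A_\psi$.* By (C2), $E(\partial_\varsigma U)=-E(UV)=0$ for all $\theta$. Differentiating this identity in $\varsigma$ and in $\psi$ gives

$$E(\partial_\varsigma^2U)=-E\{(\partial_\varsigma U)V\}=-\gamma,\qquad E(\partial_\psi\partial_\varsigma U)=-C.$$

On $A_\psi$, expand $U_+(\delta,0)=O(1)$ about $(\psi,\varsigma_n)$:

$$O(1)=U_++(\partial_\psi U)_+h-\varsigma_n(\partial_\varsigma U)_++\tfrac12\varsigma_n^2(\partial_\varsigma^2U)_+-\varsigma_n(\partial_\psi\partial_\varsigma U)_+h+O_p(n\|h\|^2+n\varsigma_n^3).$$

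Each sum differs from its mean given $\psi$ by $O_p(n^{1/2})$. Therefore

$$n\mathcal Ih=U_+-\varsigma_n(\partial_\varsigma U)_+-\tfrac12t^2\gamma+n\varsigma_nCh+O_p\big(1+n^{1/2}\|h\|+n\|h\|^2+t^3/n^{1/2}\big). \tag{S.5}$$

Since $\|h\|\le r_n$, the terms on the right involving $h$ are $o_p(n\|h\|)$. Since $t^2=o(n^{1/2})$, the other terms are $O_p(n^{1/2})$. Thus $h=O_p(n^{-1/2})$, and (S.5) gives $n\mathcal Ih=U_++O_p(t^2)$. It follows that

$$n\varsigma_nCh=\varsigma_nC\mathcal I^{-1}U_++O_p(t^3/n^{1/2}).$$

Substitute this into (S.5), and use $\nabla\log\pi=O_p(1)$ and $1+t^3/n^{1/2}=o(t)$. We obtain

$$n\mathcal Ih-T=-Y+o_p(t),\qquad Y=t\,n^{-1/2}W_++\tfrac12t^2\gamma. \tag{S.6}$$

*Step 4: passage to expectations.* By (S.4) and (S.6), there are events $\mathcal G$ with $\bar P(\mathcal G)\to1$ on which the remainder in (S.6) is bounded by a deterministic $o(t)$. Since $E(W)=0$, (S.2) gives, for every $\psi\in\Psi_1$,

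$$E(\|Y\|_{\mathcal I}^2\mid\psi)\ge\sigma^2:=(1-\varepsilon)\big(t^2c_0J_0+t^4b_0J_0^2/4\big).$$

The fourth moments of $n^{-1/2}W_+$ are bounded, and $c_0>0$. Hence, for a constant $K_1$,

$$E(\|Y\|_{\mathcal I}^4\mid\psi)^{1/2}\le K_1E(\|Y\|_{\mathcal I}^2\mid\psi).$$

Apply the Cauchy–Schwarz inequality given $\psi$, and then average over $\psi$. This gives

$$\bar E(\|Y\|_{\mathcal I}^21_{\mathcal G})\ge\sigma^2\{1-K_1\bar P(\mathcal G^c)^{1/2}\}.$$

Because $t=O(\sigma)$, (S.3) is at least $\{1-o(1)\}\sigma^2$. Substituting for $t$ and letting $\varepsilon\downarrow0$ proves (ii).

For (i), fix $\varepsilon=1/4$ and the corresponding $\pi$. The argument used $\alpha_n(\psi)$ only through $\bar\alpha_n=\int\alpha_n(\psi)\pi(\psi)\,d\psi$, which tends to zero by dominated convergence. Apply it with $L=\min\{\log(1/\bar\alpha_n),n^{1/4}\}$.

For Corollary 1, suppose that $W=0$ almost surely at every $\theta$. By continuity in $\theta$, one null set serves for all $\theta$. Outside it, $U_+$ solves the linear differential equation $\partial_\varsigma U_+=C\mathcal I^{-1}U_+$. For each $\psi$, it therefore vanishes either for all $\varsigma$ or for none. If instead $W$ is not almost surely zero at some $(\psi_0,\varsigma_0)$, then $c>0$ there, and we move the origin of $\varsigma$ to $\varsigma_0$. ∎

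### S2. Proof of Theorem 2

Put $\Sigma_l=I+lG$ and $B_l=(X^\top\Sigma_l^{-1}X)^{-1}X^\top\Sigma_l^{-1}$, so that $B_lX=I_d$. With $r=y-X\beta$, the score for $\beta$ is $U=X^\top\Sigma_\lambda^{-1}r=\mathcal IB_\lambda r$. Conditions (C1) and (C2) hold, since the derivatives of $\ell$ are polynomials in $y$, and $U$ is odd in $r$ while $V$ is even.

Let a prime denote differentiation in $\lambda$. Then $\partial_\lambda U=\mathcal I'\mathcal I^{-1}U+\mathcal IB_\lambda'r$. The last term is uncorrelated with $U$, because $B_\lambda'X=0$. Thus $W=\mathcal IB_\lambda'r$. This is odd in $r$, so $b=0$.

At $\lambda=0$, we have $B_0'=-(X^\top X)^{-1}X^\top G(I-P)$ and $J_0=\mathrm{tr}(G^2)/2$. Hence

$$cJ_0=\mathrm{tr}\{PG(I-P)G\}=\|PG-GP\|_F^2/2,$$

which is the stated value of $c$.

Under $\lambda=0$, ordinary least squares is within $r_n=n^{-1/8}$ of $\beta$ except with probability $o(\alpha)$. Every estimator in the stated class thus satisfies (3.1) with $K=0$ and $\alpha_n(\beta)\le2\alpha$. Theorem 1 gives the lower bound.

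For the upper bound, let $\bar y$ and $\hat\Sigma$ be the sample mean and the unbiased sample covariance matrix. They are independent. Put

$$\hat\lambda=\frac{\mathrm{tr}(G\hat\Sigma)-\mathrm{tr}(G)}{\mathrm{tr}(G^2)},\qquad
\tau=\frac{2\{(n-1)L\}^{1/2}+2L}{(n-1)\|G\|_F}.$$

Then $E(\hat\lambda-\lambda)^2=O(1/n)$ uniformly on $[0,\lambda_1]$, and $n\tau^2\sim2L/J_0$. By (S.1), $P(\hat\lambda>\tau)\le\alpha$ when $\lambda=0$.

Let $\tilde\lambda=\min(\hat\lambda,\lambda_1)$ if $\hat\lambda>\tau$, and $\tilde\lambda=0$ otherwise. The estimator $\delta=B_{\tilde\lambda}\bar y$ belongs to the stated class. Since $(B_l-B_\lambda)\Sigma_\lambda B_\lambda^\top=0$, conditioning on $\hat\Sigma$ gives the decomposition of Kackar and Harville (1984):

$$D_n(\delta;\beta,\lambda)=nE\,\mathrm{tr}\{\mathcal I(B_{\tilde\lambda}-B_\lambda)\Sigma_\lambda(B_{\tilde\lambda}-B_\lambda)^\top\}=nE\{(\tilde\lambda-\lambda)^2\Gamma(\tilde\lambda,\lambda)\}.$$

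Here $\Gamma$ is continuous on $[0,\lambda_1]^2$, and $\Gamma(0,0)=cJ_0$.

If $\hat\lambda>\tau$ or $|\hat\lambda-\lambda|\ge\tau$, then $|\tilde\lambda-\lambda|\le2|\hat\lambda-\lambda|$. This event contributes $O(1)$ to $D_n$. On its complement, $\tilde\lambda=0$ and $\lambda\le\tau+|\hat\lambda-\lambda|\le2\tau$. Uniformly in $\lambda$, the complement contributes at most

$$n\{cJ_0+o(1)\}E(\tau+|\hat\lambda-\lambda|)^2=\{2c+o(1)\}L.\qquad∎$$

### S3. Proofs of (4.4) and Theorem 3

*Step 1: properties of $\kappa$.* Let $\Omega(\kappa)$ be the left side of (4.3). Differentiation shows that

$$\Omega(x)=\int_0^x\frac{g(u)}{1+u}\,du,\qquad g(u)=\frac{nmu}{p+nu}.$$

The function $g$ is increasing, and $g(u)\ge mu/(1+u)$. Hence $\kappa$ exists and is unique, and $L=o(m)$ implies $\kappa\to0$. On $[0,\kappa]$ we have $ug(\kappa)/\kappa\le g(u)\le g(\kappa)$. Therefore

$$2L\le\frac{nm\kappa^2}{p+n\kappa}\le4(1+\kappa)L. \tag{S.7}$$

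This proves the order statement in (4.4). If $p=o(L)$, then $p=o(n\kappa)$ and $\Omega(\kappa)\sim m\kappa$. If $L=o(p)$, then $n\kappa=o(p)$ and $\Omega(\kappa)\sim nm\kappa^2/(2p)$. These give the two limits in (4.4). The first inequality in (S.7) also gives

$$\frac p{nm}+\frac\kappa m\le\frac{\kappa^2}{2L},\qquad n\kappa\ge m\kappa\ge2L\to\infty. \tag{S.8}$$

*Step 2: a risk identity.* We may assume that $\sup R\le1$. Write $y=\phi^{1/2}(\vartheta+\epsilon)$, where $\vartheta=X\beta/\phi^{1/2}$ and $\epsilon\sim N(0,I_n)$. Hold $\vartheta$ fixed and let $\phi=e^t$. Define

$$\zeta=\delta/\phi-1,\qquad\omega=\|\epsilon\|^2-n+\vartheta^\top\epsilon-2,\qquad\nu=n+2+\|\vartheta\|^2/2.$$

The score for $t$ is $(\omega+2)/2$, and $E(\omega^2)=2\nu$. We now use the information inequality method of Hodges and Lehmann (1951), again keeping the remainder.

Let $\mu(t)=E(\zeta)$. Differentiation under the integral is valid because (4.2) is an exponential family and $\delta$ is integrable throughout it. It gives $\mu'(t)=E(\zeta\omega)/2-1$. Expanding the square then shows that

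$$R=2/\nu+E(\zeta-\omega/\nu)^2+4\mu'(t)/\nu. \tag{S.9}$$

Since $|\mu|\le1$, the average of the last term over any $t$-interval of length $8m/\alpha$ is at most $\alpha/(nm)$ in absolute value.

*Step 3: behavior under the null model.* Fix $\varepsilon\in(0,1/4)$, and put

$$A=\{|\delta-\hat\phi_\emptyset|\le\varepsilon\kappa\hat\phi_\emptyset\},\qquad\hat\phi_\emptyset=\|y\|^2/n.$$

We claim that, eventually, the average of $P_{0,\phi}(A^c)$ over any such interval is at most $\alpha$. Under (a) this is immediate.

Under (b), take $\vartheta=0$ in (S.9), so that $\zeta-\omega/\nu=\{\delta-\|y\|^2/(n+2)\}/\phi$. The average second moment of this variable is at most $3\alpha p/(nm)=o(\alpha\kappa^2)$. Since $n\kappa\to\infty$, on $A^c$ either this variable exceeds $\varepsilon\kappa/4$ in absolute value or $\hat\phi_\emptyset<\phi/2$. Markov's inequality and (S.1) bound the average probability by $o(\alpha)+e^{-n/16}\le\alpha$. This proves the claim.

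*Step 4: an alternative that cannot be detected.* We use a mixture argument of the kind standard in signal detection (see Baraud, 2002). Put $x=(1-\varepsilon)\kappa$. Draw $\vartheta$ from the centered normal law on the column space of $X$ with variance $nx/p$ per coordinate, conditioned on

$$(1-\varepsilon)nx\le\|\vartheta\|^2\le nx. \tag{S.10}$$

The conditioning event has probability $P\{(1-\varepsilon)p\le\chi_p^2\le p\}$. This is positive for each $p$ and tends to $1/2$ as $p\to\infty$, so it exceeds some $\rho>0$ depending only on $\varepsilon$.

Let $\mathbb Q_\phi$ be the resulting law of $y$, and let $\mathbb G_\phi$ be the law without conditioning. Then $\mathbb Q_\phi\le\mathbb G_\phi/\rho$. Let $z$ be the projection of $y$ on the column space of $X$, and put $\Lambda=\log(d\mathbb G_\phi/dP_{0,(1+x)\phi})$. Direct calculation gives

$$2\Lambda=\Omega(x)+\frac{mx}{1+x}\Big\{\frac{\|z\|^2}{(p+nx)\phi}-\frac S{m\phi}\Big\}.$$

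Since $g$ is increasing, $\Omega(x)\le2(1-\varepsilon)(1+\kappa)L$. Given any $\vartheta$ satisfying (S.10), the expression in braces has mean at most zero and variance at most $4/(p+nx)+2/m$. By (S.7), the conditional variance of $\Lambda$ is therefore $O(L)$.

Chebyshev's inequality gives $\mathbb Q_\phi\{\Lambda>(1-\varepsilon/2)L\}\to0$, uniformly in $\phi$. Hence

$$\mathbb Q_\phi(A^c)\le o(1)+\rho^{-1}e^{(1-\varepsilon/2)L}P_{0,(1+x)\phi}(A^c).$$

Now let $t$ be uniform on any interval of length $8m/\alpha$, independently of $\vartheta$. Step 3, applied to this interval shifted by $\log(1+x)$, shows that $A$ has joint probability tending to one.

*Step 5: the risk.* Under this joint law,

$$\frac{\hat\phi_\emptyset}\phi-1-\frac\omega\nu=\frac{\|\vartheta\|^2}n+(\|\epsilon\|^2-n)\Big(\frac1n-\frac1\nu\Big)+\vartheta^\top\epsilon\Big(\frac2n-\frac1\nu\Big)+\frac2\nu.$$

The last three terms are $O_p(\kappa n^{-1/2})$, $O_p\{(\kappa/n)^{1/2}\}$ and $O(1/n)$. Each is $o_p(\kappa)$ by (S.8). The first term is at least $(1-2\varepsilon)\kappa$, and $\hat\phi_\emptyset/\phi\to1$ in probability. By the definition of $A$, it follows that $\zeta-\omega/\nu\ge(1-4\varepsilon)\kappa$ with probability tending to one.

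Finally, by (S.8),

$$\frac2m-\frac2\nu\le\frac{2p}{nm}+\frac{4+n\kappa}{n^2}=o(\kappa^2).$$

Averaging (S.9) over $t$ and $\vartheta$ gives $\sup R\ge2/m+\{(1-4\varepsilon)^2-o(1)\}\kappa^2$. Let $\varepsilon\downarrow0$. ∎

### S4. Proofs of Theorem 4 and Corollary 2

If $\beta$ has support $M$ and $k_M\ge1$, then $Q_M/(k_M\tilde\phi)$ has the $F_{k_M,m_1}$ distribution. By (4.5), $M$ fails (4.6) with probability at most $\alpha$. The full model always satisfies (4.6). This proves (i).

*Step 1: $\kappa_*\le\{1+o(1)\}\kappa$.* For $\tau>0$, apply the exponential Markov inequality to $\chi_k^2/k-(1+\tau)\chi_{m_1}^2/m_1$, with multiplier $km_1\tau/\{2(1+\tau)(m_1+k)\}$. This gives $P(F_{k,m_1}\ge1+\tau)\le e^{-\mathcal E(\tau)/2}$, where

$$\mathcal E(\tau)=(m_1+k)\log\Big(1+\frac{k\tau}{m_1+k}\Big)-k\log(1+\tau)=\int_0^\tau\frac{km_1s\,ds}{(1+s)(m_1+k+ks)}.$$

For $\tau<1$, the same calculation gives $P(F_{k,m_1}\le1-\tau)\le e^{-\mathcal E(-\tau)/2}$, and the integral shows that $\mathcal E(-\tau)\ge\mathcal E(\tau)$. For $\tau\ge1$, the lower tail has probability zero. Thus

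$$P(|F_{k,m_1}-1|>\tau)\le2e^{-\mathcal E(\tau)/2}.$$

Fix $\varepsilon\in(0,1)$, and take $\tau=(1+\varepsilon)\kappa(m+k)/k$. The substitution $s=u(m+k)/k$ gives

$$\mathcal E(\tau)=\int_0^{(1+\varepsilon)\kappa}\frac{mu}{k/(m+k)+u}\,\Big\{\frac{m(m_1+k)}{m_1(m+k)}+\frac{mu}{m_1}\Big\}^{-1}du.$$

The first factor decreases in $k$, so it is at least $g(u)$. If $m_1=m$, the expression in braces equals $1+u$. Otherwise it is at most $1+(p+2m\kappa)/m_1$. This is $1+O(L^{-1/2})$, because $m\kappa=O(p+L)$ by (4.4).

Since $g$ is increasing, we obtain, uniformly in $k\le p$,

$$\mathcal E(\tau)\ge\{1+\varepsilon-o(1)\}\int_0^\kappa g(u)\,du\ge2\{1+\varepsilon-o(1)\}L.$$

Thus $(1+\varepsilon)\kappa$ eventually satisfies (4.5).

*Step 2: the risk.* Work in units of $\phi$, and write $k=k_{\hat M}$ and $Q=Q_{\hat M}$. Then

$$\hat\phi_{\hat M}-1=\frac{(Q-k\tilde\phi)+(k+m_1)(\tilde\phi-1)}{m+k}+\frac{(S-S_1)-(m-m_1)}{m+k}.$$

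The variable $S-S_1$ is independent of $(X^\top y,S_1)$, and hence of $(k,Q,\tilde\phi)$. The second fraction is therefore uncorrelated with the first, and its second moment is at most $2/m$.

The selected model always satisfies (4.6), and $(k+m_1)/(m+k)\le(p+m_1)/n$. Minkowski's inequality gives

$$R\le\frac2m+\Big\{\kappa_*\Big(1+\frac2{m_1}\Big)^{1/2}+\Big(\frac2{m_1}\Big)^{1/2}\frac{p+m_1}n\Big\}^2. \tag{S.11}$$

If $m_1<m$, then $p\le m_1$, so $(p+m_1)^2/(m_1n^2)\le4m_1/(nm)$. If $m_1=m$, this ratio equals $(m+p)/(nm)$. In both cases it is $O\{(p+L)L^{1/2}/(nm)\}$.

By (S.8), $\kappa^2\ge L(p+L)/(nm)$. The second term in braces in (S.11) is therefore $O(\kappa L^{-1/4})$. Together with Step 1 and $m_1\to\infty$, this proves (ii).

*Proof of Corollary 2.* By (4.4), $m\kappa^2\asymp pL/n+L^2/m$. Suppose that $p/n$ stays away from zero along a subsequence. For any rule with vanishing null error, enlarge $\alpha$ if necessary so that $L\to\infty$ and $L=o(m)$. Theorem 3 then gives $m\sup R\to\infty$ along the subsequence.

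Conversely, let $p/n\to0$, and choose $L\to\infty$ so slowly that $m\kappa^2\to0$. Theorem 4(ii) gives uniform efficiency. In Step (1), retain the coefficients whose full-model $t$-ratios, computed with $\tilde\phi$, exceed $2(L+\log p)^{1/2}$ in absolute value.

With probability at least $1-2\alpha$, all $p$ standardized estimation errors are at most $\{2(L+\log p)\}^{1/2}$ in absolute value. Also $\tilde\phi/\phi\to1$ in probability. Since $\sqrt2<2<4-\sqrt2$, $\tilde M$ equals the support with probability tending to one. By Theorem 4(i), so does $\hat M$. ∎

### S5. Proof of Proposition 1

Comparison with the full model gives $S+Q_{M_a}\le Se^{pa/n}$. Hence

$$m/n\le\hat\phi_{M_a}/(S/m)\le e^{pa/n},$$

and Minkowski's inequality gives the risk bound in (i).

Under $\beta=0$, the model $\{1\}$ is preferred to $\emptyset$ when $\chi_1^2>(e^{a/n}-1)\chi_{n-1}^2$, where the two variables are independent. This event has probability at least

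$$P(\chi_{n-1}^2\le n)\,P\{\chi_1^2>n(e^{a/n}-1)\}=e^{-\{1+o(1)\}a/2}.$$

This completes (i).

For (ii), normalize the columns, fix $\varepsilon\in(0,1/3)$, and take $\phi=1$ and $\beta_j=(1-\varepsilon)a^{1/2}$ for all $j$. Let $z_j\sim N(\beta_j,1)$ be the least squares coefficients. If $j\in M_a$, deleting $j$ does not lower the criterion, so $z_j^2\ge aS/n$. Here $S/n\to1$ in probability.

With probability tending to one, every $j$ with $|z_j-\beta_j|<\varepsilon a^{1/2}/2$ is therefore omitted. The expected proportion of the other indices tends to zero. Consequently,

$$Q_{M_a}\ge\{1-3\varepsilon-o_p(1)\}pa.$$

The estimator is scale equivariant, so $\mu'=0$ in (S.9). Also $\nu=m+O(pa)$ and $k=k_{M_a}\le p$. Thus

$$\zeta-\frac\omega\nu=\frac{Q_{M_a}-k}{m+k}+(S-m)\Big(\frac1{m+k}-\frac1\nu\Big)+O_p\Big\{\frac{(pa)^{1/2}}n\Big\}\ge\{1-3\varepsilon-o_p(1)\}\frac{pa}n.$$

Since $2/m-2/\nu=O(pa/n^2)=o\{(pa/n)^2\}$, (S.9) gives

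$$R^*\ge2/m+\{(1-3\varepsilon)^2-o(1)\}(pa/n)^2.$$

Let $\varepsilon\downarrow0$. ∎
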